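# Certifying Memory Decisions under Arbitrary Unknown Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory policy should be replaced only on evidence that its successor is more accurate, but that evidence often comes from an uncalibrated source. Recent certificates require the source to state the truth or else draw from one shared background distribution. We remove this channel model. Reports may be biased, permuted or free-form, provided they are independent of the history given the state. We assume instead that the deployed policy has precision and recall at least $(1+\gamma)/2$ in every class. We give a finite-sample certificate that is valid for every channel. When the channel separates the states, the same procedure deploys a policy whose error is $O(1/\gamma)$ times the best error in a given finite class, plus a vanishing term. The constant does not depend on the number of states, their frequencies or the channel. No safe procedure achieves a factor below $1/\gamma$. The cost of never calibrating is therefore $\Theta(1/\gamma)$, and the threshold one half is sharp. The sample size has optimal order in signal strength and class size, although the source itself cannot be estimated at any sample size. The guarantees extend to a single dependent trajectory.

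## 1 Introduction

An agent's memory holds decisions about the current values of attributes. Before a new decision policy replaces the deployed one, called the incumbent, it should be shown to be more accurate. Clean labels are rarely available for this comparison, and the source of the audit reports has rarely been calibrated.

Singh (2026) separates three tasks: learning a policy, certifying its gain, and calibrating the source. That paper certifies gains under a shared-background channel, which repeats the true state with some probability and otherwise draws from a fixed distribution. On $K$ states this family has $K$ parameters, whereas a general confusion matrix has $K(K-1)$. It excludes a source that mostly confuses neighbouring values, and it does not describe a report that is not a label. The accompanying construction keeps only revisions that preserve predicted class counts, which can discard the whole gain of a perfect candidate. For general channels, Chen et al. (2026) prove that no score can rank predictors exactly by accuracy.

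These results leave two questions. Can a gain be certified with no model of the source? If so, how much accuracy is lost by never calibrating it?

We answer both by letting the incumbent name the states. Each of its $K$ answers comes with an observable distribution of reports. The report distribution at any history is an affine combination of these $K$ distributions. The coefficients do not depend on the channel. They determine the clean posterior up to the incumbent's own confusion matrix, and assumptions on that matrix are linear constraints.

We make four contributions.

1. We show that the optimal error factor for safe revision is $\Theta(1/\gamma)$, uniformly in the number of states (Theorems 1 and 2). Neither the precision nor the recall assumption can be dropped.
2. We identify the interval of clean gains under an unrestricted channel, and give an observable condition for its sharpness (Theorem 3).
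3. We construct a finite-sample procedure that selects and certifies a revision on the same records. It allows dependent histories and adaptively chosen states (Theorem 4).
4. We give a sign criterion for weaker incumbents and determine exactly when some revision meets it (Proposition 5).

The main technical step is Lemma 6. It shows that a policy that is accurate in one world is close to the optimal policy of every world compatible with the same reports. The next sections give the model and results. All proofs are in the appendices.

## 2 Memory Decisions and the Incumbent Contract

Let $Z\in[K]$ be the state, $H$ the history and $Y$ the report, with $K\ge2$. The spaces of $H$ and $Y$ are arbitrary. A *world* consists of a law for $(H,Z)$ and a channel $C$ with
$$\mathbb P(Y\in\cdot\mid H,Z)=C(Z,\cdot). \tag{1}$$

Vectors are rows, except for the column of ones $\mathbf 1$. A policy $f$ maps histories to probability vectors, and a deterministic answer $a$ is identified with the unit vector $e_a$. Write $\operatorname{err}(f)=1-\mathbb E f_Z(H)$. The incumbent $b$ is deterministic, and the gain of $f$ is $\Delta(f)=\operatorname{err}(b)-\operatorname{err}(f)$.

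Put $\pi_a=\mathbb P(b=a)$, assumed positive, and $B_{az}=\mathbb P(Z=z\mid b=a)$. For $\gamma\in(0,1)$, the *contract* is
$$B_{aa}\ge\frac{1+\gamma}2,\qquad \pi_aB_{aa}\ge\frac{1+\gamma}2(\pi B)_a\qquad\text{for all }a. \tag{2}$$
The first inequality bounds precision and the second bounds recall. Let $\mathcal B_\gamma(\pi)$ be the polytope of stochastic matrices satisfying (2).

### 2.1 Report Coordinates

For any square matrix $A$ and vector $x$, the triangle inequality gives
$$\|xA\|_1\ge\sum_z|x_z|\Big(A_{zz}-\sum_{k\ne z}|A_{zk}|\Big). \tag{3}$$
Hence every $B\in\mathcal B_\gamma(\pi)$ is invertible, with $\|xB^{-1}\|_1\le\|x\|_1/\gamma$.

Let $p(H)$ be the clean posterior. Define $w=pB^{-1}$ and $\nu_a=\mathbb P(Y\in\cdot\mid b=a)$. Since $\nu=BC$,
$$\mathbb P(Y\in\cdot\mid H)=\sum_a w_a(H)\nu_a,\qquad p=wB,\qquad w\mathbf 1=1,\qquad\mathbb E[w\mid b=a]=e_a. \tag{4}$$
When the $\nu_a$ are linearly independent, the first identity determines $w$ from the observable law. Its entries can be negative.

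### 2.2 Information Boundaries

A procedure knows $b$, $\gamma$, and a class $\mathcal G$ of $N$ deterministic policies containing $b$. We write $\mathrm{OPT}=\min_{g\in\mathcal G}\operatorname{err}(g)$. The procedure observes records $(H_i,Y_i)$ and never observes a state.

Reports are read through a fixed map $\psi$ into the unit ball of a separable Hilbert space, such as a one-hot code or a text embedding. With $\mu_z=\int\psi\,dC(z,\cdot)$, the signal strength is
$$\sigma=\min\{\|x\mu\|:x\mathbf 1=0,\ \|x\|_2=1\},\qquad x\mu=\textstyle\sum_zx_z\mu_z .$$
For one-hot codes, $\sigma>0$ means that $C$ has rank $K$. The procedure does not know $\sigma$.

We call a procedure *safe* at level $\alpha$ if, in every world satisfying the contract, it deploys a policy of negative gain with probability at most $\alpha$. Following Singh (2026), we call a certified lower bound on the gain a *receipt*.

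## 3 Learning and Certification without Source Calibration

**Theorem 1 (Certified learning under every channel).** There are a universal constant $c_0$ and a procedure with the following property. From $n$ independent and identically distributed (iid) records, it either keeps $b$ or releases a policy with a receipt $L>0$. Let $\hat f$ be the deployed policy. In every world satisfying (2), the following hold with probability at least $1-\alpha$.

(a) Any release satisfies $\Delta(\hat f)\ge L$. This needs no condition on $n$ or $\sigma$.

(b) Suppose $\sigma>0$, $t\in(0,1)$ and
$$n\ge c_0\,\frac{K^4\log(4N/\alpha)}{\gamma^6\,\pi_{\min}^2\,\sigma^2\,t^2}. \tag{5}$$
Then
$$\operatorname{err}(\hat f)\le\frac{c_0}{\gamma}\,\mathrm{OPT}+t.$$
If $\operatorname{err}(b)$ exceeds this bound by $x>0$, a release occurs with $L\ge\gamma x/4$.

(c) If (5) holds and $\gamma\ge2/3$, then also $\operatorname{err}(\hat f)\le\gamma^{-2}\,\mathrm{OPT}+t$.

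In particular, if $\mathcal G$ contains a perfect policy, the error of the certified policy tends to zero. The next theorem shows what cannot be improved.

**Theorem 2 (Lower bounds).** Fix $K\ge2$ and $\gamma\in(0,1)$.

(a) *Error factor.* For every $c<1/\gamma$ there are a contract world with $\sigma>0$, a class with $N=2$, and $t>0$ with the following property. For every $n$, every safe procedure has $\operatorname{err}(\hat f)\ge c\,\mathrm{OPT}+t$ with probability at least $1-\alpha$.

(b) *Calibration.* There are two contract worlds with $\sigma>0$ and the same law of $(H,Y)$ whose channels differ, in one row, by $(1-\gamma)/2$ in total variation.

(c) *Contract.* Statement (a) holds for every finite $c$ if the contract keeps only recall and $K=2$. The same is true if it keeps only precision, $K=3$ and $\gamma\le1/7$.

(d) *Learning rate.* For every integer $d\ge1$ and $0<\sigma\le1/2$, there are a class with $N=2^d$ and a known channel of strength $\sigma$ with the following property. Any learner using $n\le d/\sigma^2$ records has error above $(1-\gamma)/(32K)$, with probability at least $1/7$, in some contract world with $\mathrm{OPT}=0$.

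(e) *Certification rate.* Take any contract world with $C(z,\cdot)\le(1+\kappa)C(z',\cdot)$ for all $z,z'$, and a deterministic $g$ with $\Delta(g)>0$. A test of $\Delta(g)\le0$ that has level $\alpha$ under the contract and power $P>\alpha$ in this world needs
$$n\ge\frac{2(P-\alpha)^2\,\mathbb P(g\ne b)}{\kappa^2\Delta(g)^2}.$$

Part (a) also shows that no finite factor is possible at the threshold one half. To interpret (e), weaken any fixed channel with $\sigma>0$ by keeping each row with weight $\rho$ and otherwise using the average row. Then $\sigma$ is proportional to $\rho$ and $\kappa=O(\rho)$. Every such instance therefore needs order $\sigma^{-2}$ records.

| Quantity | Upper bound | Lower bound |
|---|---|---|
| Safe error factor, all $\gamma$ | $c_0/\gamma$ | $1/\gamma$ |
| Safe error factor, 90% precision and recall | $1.5625$ | $1.25$ |
| Records to learn and certify | $O(\sigma^{-2}\log N)$ | $\Omega(\sigma^{-2}\log N)$ |
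| Records to calibrate | none suffices | $\infty$ |

*Table 1: Requirements of the three tasks. The third row fixes $K,\gamma,\pi_{\min}$ and small $t,\alpha$.*

## 4 Policy-Gain Identification

Two contract worlds with the same observable law have the same $w$ and differ only in $B$. Define the compatible set and its gains by
$$\mathcal C=\{B'\in\mathcal B_\gamma(\pi):w(H)B'\ge0\text{ a.s.}\},\qquad \Delta(f,B')=\mathbb E\langle f-e_b,\,wB'\rangle .$$

**Theorem 3 (Gain interval under an unrestricted channel).** Assume (2), and that $\nu_1,\dots,\nu_K$ are linearly independent.

(a) In every contract world with the observed law, the gain of $f$ lies in the interval $\{\Delta(f,B'):B'\in\mathcal C\}$.

(b) Every $B'\in\mathcal C$ arises from such a world, so the interval is sharp, if
$$\nu_a\le\frac{1+\gamma}{1-\gamma}\,\nu_{a'}\qquad\text{for all }a,a'. \tag{6}$$

(c) The largest lower endpoint is
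$$\max_f\min_{B'\in\mathcal C}\Delta(f,B')=\min_{B'\in\mathcal C}\mathbb E\big[\max_a(wB')_a-(wB')_b\big].$$
Every maximizing policy has error at most $1+640/\gamma$ times the Bayes error.

Condition (6) is observable. Under a 90% contract it allows likelihood ratios up to nine. When it holds, the right side of (c) is the gain of a fully calibrated learner in the least favorable equivalent world. One policy guarantees that gain in all of these worlds at once.

## 5 Finite-Sample Certification with Dependent Histories

We now drop the iid assumption. Let $(\mathcal F_i)$ be a filtration for which $(H_i,Z_i)$ is $\mathcal F_{i-1}$-measurable, $Y_i$ is $\mathcal F_i$-measurable, and
$$\mathbb P(Y_i\in\cdot\mid\mathcal F_{i-1})=C(Z_i,\cdot). \tag{7}$$
Histories and states may depend on earlier reports in any way. Write $\mathbb E_n$ for the average over records. The quantities $\hat\pi$, $\operatorname{err}_n$, $\Delta_n$ and $\mathrm{OPT}_n$ refer to the empirical law of $(H_i,Z_i)$.

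Let $\hat D_a$ be the mean of $\psi(Y_i)$ over records with $b(H_i)=a$, and put $\hat s=\min\{\|x\hat D\|:x\mathbf 1=0,\|x\|_2=1\}$. The procedure keeps $b$ if $\hat\pi_{\min}=0$ or $\hat s=0$. Otherwise it sets
$$r=\sqrt{\frac{8\log(4N^2/\alpha)}n},\qquad \varepsilon=\frac{\sqrt K\,r}{\hat s}\Big(K^{3/2}+\frac1{\gamma\hat\pi_{\min}}\Big)$$
and takes three steps.

1. **Estimate coordinates.** For $g,g'\in\mathcal G$, divide the records into at most $K^3$ cells by the values of $(b,g,g')$. On each cell, let $\hat w^{g,g'}$ minimize $\|x\hat D-\bar\psi\|$ subject to $x\mathbf 1=1$, where $\bar\psi$ is the cell mean of $\psi(Y_i)$.

2. **Choose a reference.** Let $(g_0,B_0)$ minimize, over $\mathcal G\times\mathcal B_\gamma(\hat\pi)$,
$$\delta(g,B')=\max_{g'\in\mathcal G}\mathbb E_n\|\hat w^{g,g'}B'-e_g\|_1 .$$

3. **Maximize the receipt.** Let $\hat{\mathcal C}$ contain those $B'\in\mathcal B_\gamma(\hat\pi)$ with $\mathbb E_n\|(\hat w^{g_0,g}B')_-\|_1\le\varepsilon/2$ for all $g$, where $x_-$ is the negative part of $x$. A *revision* is a mixture $f=\sum_g\lambda_gf^g$, where $f^g$ is a randomized rule depending on $(b,g_0,g)$. Compute
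$$V=\max_f\min_{B'\in\hat{\mathcal C}}\hat\Delta(f,B'),\qquad\hat\Delta(f,B')=\sum_g\lambda_g\,\mathbb E_n\langle f^g-e_b,\hat w^{g_0,g}B'\rangle .$$
Put $L=V-3\varepsilon$. Release a maximizer if $\hat{\mathcal C}\ne\emptyset$ and $L>0$, and otherwise keep $b$. On empty cells the released rules follow $b$.

Step 2 consists of $N$ linear programs. Step 3 is a bilinear game in $B'$ and the variables $\lambda_gf^g$, so it is one more linear program.

**Theorem 4 (Batch receipt and retained gain).** Assume (7). With probability at least $1-\alpha/2$, the following hold for every $\gamma$ for which the empirical law of $(H_i,Z_i)$ satisfies (2). Parts (a)–(c) assume $\hat s>0$.

(a) Any release satisfies $\Delta_n(\hat f)\ge L+2\varepsilon$.

(b) With $U=\mathrm{OPT}_n+1000\,(2\,\mathrm{OPT}_n+\varepsilon)/\gamma$,
$$\operatorname{err}_n(\hat f)\le U,\qquad L\ge\frac\gamma2\big(\operatorname{err}_n(b)-U\big).$$

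(c) If $\gamma\ge5/8$, then $\operatorname{err}_n(\hat f)\le\gamma^{-2}\mathrm{OPT}_n+4\varepsilon/\gamma$.

(d) If $r\le\gamma\sigma\hat\pi_{\min}/(2\sqrt K)$, then $\hat s>0$ and $\varepsilon\le4K^{3/2}r/(\gamma^2\sigma\hat\pi_{\min})$.

### 5.1 Auditing with the Next Report

Let $(Z_i,X_i)$ be any $K$-state hidden Markov model with transition matrix $Q$ and emission kernel $F$. Take $H_i=(X_1,\dots,X_i)$ and $Y_i=X_{i+1}$, and let $\mathcal F_{i-1}$ be generated by the states and reports up to time $i$. Then (7) holds with $C=QF$.

One trajectory thus audits itself, with no stationarity, mixing or symmetry assumption. Suppose $Q=(1-\ell)\mathbf 1q+\ell Q_0$ for a probability vector $q$, and that $Q_0F$ has signal strength $\sigma_0>0$. Then $\sigma=\ell\sigma_0$, and $O(\ell^{-2})$ steps suffice for any fixed precision. This is the quadratic rate that Singh (2026) obtains for a symmetric binary family with independent records.

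### 5.2 Bounded Channel Misspecification

Suppose (7) holds only up to total variation $\xi$. Parts (a)–(c) remain true after adding $2\xi\sqrt K(1+1/\gamma)/\hat s$ to $\varepsilon$. This covers a known budget for copying or history dependence.

## 6 Constructing Certifiable Revisions for Weak Incumbents

An incumbent may miss the threshold one half and still be reasonable. The *plurality contract* asks only that $B_{aa}\ge B_{az}$ for all $a,z$. Equivalently, no relabeling of the incumbent's answers improves its accuracy. For a policy $f$, define the observable matrix $W^f_{za}=\mathbb E[f_z(H)w_a(H)]$.

**Proposition 5 (Sign criterion and existence).** Assume the plurality contract and linearly independent $\nu_a$. Then
$$\Delta(f)=\sum_{z\ne a}(-W^f_{za})(B_{aa}-B_{az}). \tag{8}$$

(a) If every off-diagonal entry of $W^f$ is negative, then $\Delta(f)>0$. For fixed $f$, there is a test on iid records that has level $\alpha$ in all plurality worlds and accepts such an $f$ with probability tending to one when $\sigma>0$.

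(b) Suppose some off-diagonal entry is positive. There is $\kappa>0$, independent of the channel, such that $f$ is harmful in an observationally equivalent plurality world whenever $\nu_a\le(1+\kappa)\nu_{a'}$ for all $a,a'$.

(c) A policy satisfying (a) exists if and only if $b$ maximizes no expected utility $\mathbb E\,u(\text{answer},Z)$ in which $u$ depends on the answer. It can then be chosen to preserve the incumbent's prediction frequencies.

The revision in (c) moves each answer's report distribution away from the overall report distribution by a common factor. For a general channel it plays the role that count conservation plays for a shared background.

## 7 Related Work

Our results lie between noisy-label certification, evaluation with unknown experiments and two-view learning.

### 7.1 Noisy Labels and Partial Identification

The three tasks and the notion of a batch receipt come from Singh (2026). That paper restricts the channel and allows any incumbent. We restrict the incumbent and allow any channel, so neither set of assumptions contains the other. Its nonnegativity bounds are the counterpart of our constraint $wB'\ge0$. Error factors of the form $1/(1-2\eta)$ are known when the reports are themselves labels with noise rate at most $\eta$ (Cannings et al., 2020). Maximizing worst-case improvement over a baseline is an established principle (Kallus and Zhou, 2018). Balsubramani and Freund (2015) solve a related game under linear constraints on classifier accuracy.

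### 7.2 Unknown Experiments

Determinant scores cancel an unknown invertible channel (Xu et al., 2019; Kong, 2020). Chen et al. (2026) are closest to our model. They score a dataset against the outcomes of an unknown linearly independent experiment. They show that no score preserves the accuracy ordering under a recall condition, and they restrict their positive results on that ordering to balanced data with few errors. We use the joint table of the policies being compared and construct the revision. This yields a certified factor of optimal order with no dependence on class balance or $K$. The revision in Proposition 5(c) is more informative than the incumbent in the sense of Blackwell (1953).

### 7.3 Two-View Learning

Assumption (1) is the conditional independence used in co-training. Blum and Mitchell (1998) improve a weak binary predictor in the realizable case. Blanchard et al. (2016) relax realizability for binary labels, and Dasgupta et al. (2001) bound multiclass error by the disagreement between views. Kong and Schoenebeck (2018) recover posteriors up to permutation under an identifiability condition. Lang et al. (2024) correct a weak teacher under expansion assumptions. Our guarantee is agnostic and multiclass. It permits an arbitrarily weak second view and holds where the posterior is not identified.

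The linear relation behind (4) is standard in two-view feature learning (Ando and Zhang, 2007; Lee et al., 2021) and proximal inference (Miao et al., 2018). A third conditionally independent view identifies the model (Allman et al., 2009) and permits risk estimation without labels (Steinhardt and Liang, 2016). In weakly persistent hidden Markov models, parameter estimation has quartic cost (Abraham et al., 2023).

## 8 Limitations

The contract is an assumption about clean states and needs outside justification. It can fail in practice. The incumbent in the MultiWOZ study of Singh (2026) has accuracy below one half on specified values, so Theorem 1 does not cover it. We also require a known number of states, and conditional independence up to a known budget. Power requires $\sigma>0$.

We determine the error factor only up to a universal constant. The constant in our general bound is large, and the bound $\gamma^{-2}$ is the numerically useful one. We do not claim that (5) is optimal in $K,\gamma,\pi_{\min}$ or $t$. When (6) fails, the gain interval remains valid but may be conservative. The procedure enumerates $\mathcal G$, and we report no experiments.

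## 9 Conclusion

A policy revision can be certified without a model of its audit source. An incumbent with precision and recall above one half supplies the missing meaning of the reports. It can then be improved safely to within a factor $\Theta(1/\gamma)$ of the best available error, at the quadratic rate in signal strength, while the source remains unidentified.

## AI Use Statement

An AI system developed the results and wrote this paper. The proofs have not been independently reviewed.

## Appendix A. Transfer between Compatible Worlds

Posteriors in two compatible worlds are related by $T=B^{-1}B'$. This matrix is signed, and its rows can have norm $1/\gamma$. The proof below avoids paying for that norm. It allows signed posteriors so that it applies to estimates.

**Lemma 6 (Transfer).** Let $b,g$ be random labels with $\pi_a=\mathbb P(b=a)>0$. Let $w$ be an integrable random vector with $w\mathbf 1=1$ and $\mathbb E[w\mid b=a]=e_a$. For $B,B'\in\mathcal B_\gamma(\pi)$, put
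$$X=wB,\quad X'=wB',\quad\delta=\mathbb E\|X-e_g\|_1,\quad\zeta=\mathbb E\|X'_-\|_1,\quad\beta=\delta+\zeta .$$
Then every random probability vector $f$ satisfies
$$\mathbb E\big[\max_aX'_a-\langle f,X'\rangle\big]\ge\frac\gamma2\,\mathbb E[1-f_g]-160\beta .$$

*Proof.* Let $M=\operatorname{diag}(\pi)B$ and $q=\pi B=\mathbb EX$, and define $M',q'$ likewise. Row $a$ of $M$ is $\mathbb E[X;b=a]$. By (2), $\pi_a\le2M_{aa}\le2q_a$ and $q_a\le2M_{aa}\le2\pi_a$. The same holds for $q'$, so $q'\le4q$ coordinatewise. Let $m$ be the law of $g$. Since $\|q-m\|_1\le\delta$, the masses that $q$ and $m$ give to any set differ by at most $\delta/2$.

**Step 1: $X'$ is nearly a function of $g$.** For $m_z>0$, put $\bar X_z=\mathbb E[X\mid g=z]$ and $\bar X'_z=\mathbb E[X'\mid g=z]$. Define
$$G=\{z:m_z>0,\ \|\bar X_z-e_z\|_1+\|(\bar X'_z)_-\|_1\le1/2\},\qquad R=[K]\setminus G.$$
Jensen's and Markov's inequalities give $m(R)\le2\beta$. Hence $q'(R)\le4(2\beta+\delta/2)\le10\beta$.

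Let $A$ have row $\bar X_z$ for $z\in G$, and row $z$ of $B$ for $z\in R$. Then $AT$ has row $\bar X'_z$ for $z\in G$, and row $z$ of $B'$ for $z\in R$. Below, a subscript $G$ or $R$ restricts a vector to those coordinates. By (3),
$$\|xA\|_1\ge\tfrac12\|x_G\|_1+\gamma\|x_R\|_1,$$
so $A$ is invertible. Set $x=(X-\bar X_g)A^{-1}$. Since $\mathbb E\|X-\bar X_g\|_1\le2\delta$, we get $\mathbb E\|x_G\|_1\le4\delta$.

Now write $h=X'-\bar X'_g=xAT=u+v$, where
$$u=\sum_{z\in G}x_z\bar X'_z,\qquad v=\sum_{z\in R}x_zB'_{z\cdot}.$$
For $z\in G$ we have $\|\bar X'_z\|_1=1+2\|(\bar X'_z)_-\|_1\le2$. Thus $\mathbb E\|u\|_1\le8\delta$.

The coefficients $x_R$ can be large, but $v$ cannot put more weight outside $R$ than inside it. Indeed, $B'_{zz}\ge1/2$ and (3), applied to the $R\times R$ block, give
$$\|v_G\|_1\le\sum_{z\in R}|x_z|\sum_{k\in G}B'_{zk}\le\sum_{z\in R}|x_z|\Big(B'_{zz}-\sum_{k\in R\setminus\{z\}}B'_{zk}\Big)\le\|v_R\|_1 .$$
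Therefore $\|h_G\|_1\le\|u_G\|_1+\|v_R\|_1\le\|u\|_1+\|h_R\|_1$. Jensen's inequality also gives $\mathbb E\|h_R\|_1\le2\mathbb E\|X'_R\|_1\le2(q'(R)+2\zeta)$. Combining these bounds,
$$\mathbb E\|h\|_1\le\mathbb E\|u\|_1+2\mathbb E\|h_R\|_1\le8\delta+40\beta+8\zeta=48\beta .$$

Let $S$ be the stochastic matrix whose row $S_z$ is the normalized positive part of $\bar X'_z$, or $e_z$ if $m_z=0$. Normalization moves $\bar X'_z$ by $2\|(\bar X'_z)_-\|_1$. Hence
$$\mathbb E\|X'-S_g\|_1\le50\beta . \tag{9}$$

**Step 2: most rows of $S$ favor their own label.** Row $a$ of $M'-MS$ is $\mathbb E[X'-XS;b=a]$. By (9), the absolute values of the entries sum to at most $50\beta+\delta\le51\beta$. Each row sums to zero. So the numbers $\theta_a=(M'_{aa}-(MS)_{aa})_+$ sum to at most $51\beta/2$.

Put $\vartheta=1/2+\gamma/4$, $y_z=(\vartheta-S_{zz})_+$ and $J=\{z:y_z>0\}$. For $z\ne a$ we have $S_{za}\le1-S_{zz}\le\vartheta+y_z$. For $a\in J$, the precision of $B'$ gives
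$$(\vartheta+\gamma/4)\pi_a\le M'_{aa}\le\theta_a+\vartheta\pi_a-M_{aa}y_a+\sum_{z\ne a}M_{az}y_z .$$
Sum this over $a\in J$. The recall of $B$ gives $\sum_{a\ne z}M_{az}\le M_{zz}$, so the terms containing $y$ have nonpositive total. It follows that $\pi(J)\le102\beta/\gamma$, and
$$m(J)\le2\pi(J)+\delta/2\le205\beta/\gamma .$$

**Step 3: regret.** If $g\notin J$, then $S_{gg}-S_{ga}\ge2\vartheta-1=\gamma/2$ for all $a\ne g$. On this event,
$$\max_aX'_a-\langle f,X'\rangle\ge\langle e_g-f,X'\rangle\ge\frac\gamma2(1-f_g)-\|X'-S_g\|_1 .$$
If $g\in J$, the left side is nonnegative. Taking expectations loses at most $\frac\gamma2m(J)+50\beta\le160\beta$. ∎

**Lemma 7 (High precision).** If $\gamma\ge5/8$ and $B,B'\in\mathcal B_\gamma(\pi)$, then $\gamma\le T_{zz}-T_{za}\le1/\gamma$ for all $a\ne z$.

*Proof.* Put $\eta=(1-\gamma)/2$. Consider the columns $v=T(e_z-e_a)^{\mathsf T}$ and $h=Bv=B'(e_z-e_a)^{\mathsf T}$. We have $\|h\|_\infty\le1$, and the rows of $B^{-1}$ have $\ell_1$ norm at most $1/\gamma$. So $\|v\|_\infty\le1/\gamma$, which gives the upper bound.

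For $j\ne z$ we have $h_j\le\eta$, so $B_{jj}v_j\le\eta+\eta/\gamma$. This gives $v_j\le(1-\gamma)/\gamma<\gamma$. But $h_z\ge\gamma$ is a convex combination of the entries of $v$. Hence $T_{zz}-T_{za}=v_z\ge\gamma$. ∎

## Appendix B. Proofs of the Finite-Sample Guarantees

We use Theorem 3.5 of Pinelis (1994). If $d_1,\dots,d_n$ are martingale differences in a separable Hilbert space and $\|d_i\|\le2$, then
$$\mathbb P\Big(\Big\|\frac1n\sum_id_i\Big\|\ge r\Big)\le2e^{-nr^2/8}. \tag{10}$$
For our choice of $r$, the right side is $\alpha/(2N^2)$.

### B.1 Proof of Theorem 4

For a cell $c$, put $u_c=n^{-1}\sum_{i\in c}(\psi(Y_i)-\mu_{Z_i})$. Apply (10) in the direct sum over cells, and take a union bound over the $N^2$ partitions. With probability at least $1-\alpha/2$, every partition satisfies $\sum_c\|u_c\|^2\le r^2$. We work on this event, which does not involve $\gamma$.

**Coordinates.** Let $B$ be the incumbent's empirical confusion matrix. Since $b\in\mathcal G$, the partition by $b$ alone is included. Thus $\hat D=B\mu+E$ with $\sum_a\|E_a\|^2\le(r/\hat\pi_{\min})^2$.

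Consider a cell of mass $m_c>0$. Let $p_c$ be its empirical state distribution and $w_c=p_cB^{-1}$, so that $\|w_c\|_1\le1/\gamma$. Its mean feature is
$$\bar\psi_c=w_c\hat D-w_cE+u_c/m_c .$$
The point $\hat w_c\hat D$ is the projection of $\bar\psi_c$ onto an affine space containing $w_c\hat D$. Hence
$$\hat s\,\|\hat w_c-w_c\|_2\le\frac{\|u_c\|}{m_c}+\frac r{\gamma\hat\pi_{\min}}.$$
Since $\sum_c\|u_c\|\le K^{3/2}r$, every partition satisfies
$$\mathbb E_n\|\hat w-w\|_1\le\varepsilon . \tag{11}$$
Under the misspecification of Section 5.2, each $u_c/m_c$ and $E_a$ gains a bias of norm at most $2\xi$. This gives (11) with the enlarged $\varepsilon$.

The map $\bar\psi_c\mapsto\hat w_c$ is affine and sends $\hat D_a$ to $e_a$. Therefore $\mathbb E_n[\hat w\mid b=a]=e_a$ exactly, and Lemma 6 applies to $\hat w$ under the empirical law.

**Part (a).** If $x\mathbf 1=1$ and $p$ is a probability vector, then $\|x_-\|_1\le\|x-p\|_1/2$. So (11) gives $B\in\hat{\mathcal C}$. It also gives $|\hat\Delta(f,B)-\Delta_n(f)|\le\varepsilon$ for every revision $f$. A maximizer therefore has gain at least $V-\varepsilon=L+2\varepsilon$.

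**Part (b).** Let $g^*$ attain $\mathrm{OPT}_n$, and put $\delta^*=2\,\mathrm{OPT}_n+\varepsilon$. Since $\mathbb E_n\|p-e_{g^*}\|_1=2\,\mathrm{OPT}_n$, inequality (11) gives
$$\delta(g_0,B_0)\le\delta(g^*,B)\le\delta^* .$$

First apply Lemma 6 on the partition $(b,g^*,g_0)$, with reference pair $(g^*,B)$, second matrix $B_0$ and $f=e_{g_0}$. Here $\beta\le3\delta^*/2$. The left side of the lemma is at most $\mathbb E_n\|\hat wB_0-e_{g_0}\|_1\le\delta^*$. Hence $\mathbb P_n(g_0\ne g^*)\le482\delta^*/\gamma$, and
$$\operatorname{err}_n(g_0)\le\mathrm{OPT}_n+482\delta^*/\gamma . \tag{12}$$

Next let $f=\sum_g\lambda_gf^g$ be the maximizer in Step 3. By the minimax theorem, there is $B'\in\hat{\mathcal C}$ such that $f$ maximizes $\hat\Delta(\cdot,B')$, with value $V$. Each $f^g$ with $\lambda_g>0$ must then maximize $\langle\cdot,\hat w^{g_0,g}B'\rangle$ on every nonempty cell.

Apply Lemma 6 on $(b,g_0,g)$, with reference pair $(g_0,B_0)$ and second matrix $B'$. Again $\beta\le3\delta^*/2$. For the policy $f^g$, the left side is zero. For the policy $e_b$, it is at most $V$. These two choices give
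$$\operatorname{err}_n(f)\le\operatorname{err}_n(g_0)+480\delta^*/\gamma,\qquad V\ge\frac\gamma2\big(\operatorname{err}_n(b)-\operatorname{err}_n(g_0)\big)-240\delta^* .$$
With (12) and $\varepsilon\le\delta^*$, we obtain $\operatorname{err}_n(f)\le U$ and
$$L\ge\frac\gamma2\big(\operatorname{err}_n(b)-\mathrm{OPT}_n\big)-484\delta^*\ge\frac\gamma2\big(\operatorname{err}_n(b)-U\big).$$
If there is no release, then $L\le0$, so $\operatorname{err}_n(b)\le U$. The deployed policy satisfies the bound in either case.

**Part (c).** Keep the same $B'$ and put $T=B^{-1}B'$. For a policy $f'$, define
$$\Lambda(f')=\mathbb E_n\sum_af'_a\,(T_{ZZ}-T_{Za}).$$
Lemma 7 gives $\gamma\operatorname{err}_n(f')\le\Lambda(f')\le\operatorname{err}_n(f')/\gamma$. Since $wB'=pT$, inequality (11) shows that $\hat\Delta(f',B')$ is within $\varepsilon$ of $\Lambda(b)-\Lambda(f')$ for every revision $f'$.

The policy $g^*$ is a revision, so $V\ge\Lambda(b)-\Lambda(g^*)-\varepsilon$. After a release, this yields $\Lambda(\hat f)\le\Lambda(g^*)+2\varepsilon$. Without one, $V\le3\varepsilon$ and $\Lambda(b)\le\Lambda(g^*)+4\varepsilon$. In both cases $\gamma\operatorname{err}_n(\hat f)\le\mathrm{OPT}_n/\gamma+4\varepsilon$.

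**Part (d).** Let $x$ be a unit vector with $x\mathbf 1=0$. Then $xB\mathbf 1=0$, and (3) gives $\|xB\|_2\ge\gamma/\sqrt K$. Hence
$$\hat s\ge\frac{\gamma\sigma}{\sqrt K}-\frac r{\hat\pi_{\min}}\ge\frac{\gamma\sigma}{2\sqrt K}.$$
Substitute this into $\varepsilon$ and use $K\le1/\hat\pi_{\min}$. ∎

### B.2 Proof of Theorem 1

Put $\tau=K^2r$ and $\gamma_n=\gamma-2\tau/\hat\pi_{\min}$. Keep $b$ if $\hat\pi_{\min}=0$ or $\gamma_n\le0$. Otherwise run the procedure of Section 5 with $\gamma_n$ in place of $\gamma$.

Apply (10) to the one-hot code of $(b,g,g',Z)$. With probability at least $1-\alpha/2$, all $N^2$ of these empirical laws are within $\tau$ of their population laws in $\ell_1$. We intersect this event with that of Theorem 4. Empirical and population errors then differ by at most $\tau/2$ for every revision, and gains differ by at most $\tau$.

The variable $\mathbb 1\{b=a\}(2\cdot\mathbb 1\{Z=a\}-1-\gamma)$ has nonnegative mean and a range of width two. Its empirical mean is therefore at least $-\tau$. The same holds with $b$ and $Z$ exchanged. Suppose $\gamma_n>0$. The first bound gives empirical precision at least $(1+\gamma_n)/2$, so state $a$ has empirical mass at least $\hat\pi_a/2$. The second bound then gives empirical recall at least $(1+\gamma_n)/2$. Theorem 4 therefore applies with $\gamma_n$.

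Taking $x=(e_1-e_2)/\sqrt2$ shows that $\hat s\le\sqrt2$ and $\sigma\le\sqrt2$. Hence $\tau\le2\varepsilon$, and Theorem 4(a) proves (a).

Under (5), $r\le4\gamma^3\pi_{\min}\sigma t/(K^2\sqrt{c_0})$. For large $c_0$, this gives $\hat\pi_{\min}\ge\pi_{\min}/2$ and $\gamma_n\ge\gamma/2$, and the hypothesis of Theorem 4(d) holds. Each of $\tau$, $\gamma-\gamma_n$ and $\varepsilon$ is then at most $128\gamma t/\sqrt{c_0}$.

Since $\mathrm{OPT}_n\le\mathrm{OPT}+\tau/2$, a large universal $c_0$ gives $U+\tau/2\le c_0\mathrm{OPT}/\gamma+t$. Theorem 4(b) now gives both claims in (b). If $\gamma\ge2/3$, a large $c_0$ also ensures $\gamma_n\ge5/8$ and $\gamma_n^{-2}\le\gamma^{-2}+t/2$. Theorem 4(c) then gives (c). ∎

## Appendix C. Proof of Theorem 2

We use one-hot features and put $\eta=(1-\gamma)/2$. In parts (a)–(c), World I has posterior $p$ and channel $TC'$. World II has posterior $pT$ and channel $C'$. The two worlds have the same law of $(H,Y)$. The class $\mathcal G$ consists of $b$ and the Bayes rule of World I.

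**Parts (a) and (b).** The histories are $0,1,\dots,K$. History $0$ has mass $\omega$, and the others share the remaining mass equally. For $h\ge1$, let $b(h)=h$ and $p(h)=e_h$. Let
$$b(0)=2,\qquad p(0)=xe_1+(1-x)e_2,\qquad\frac12<x<\frac1{1+\gamma}.$$
Take $C'=I$. Let $T$ be the identity with its first row replaced by $(1-\eta)e_1+\eta e_2$.

In World II, answer $1$ has precision exactly $1-\eta$. As $\omega\to0$, the recall of state $2$ in that world tends to $1/(1+\eta)>1-\eta$. All other precisions and recalls in both worlds tend to one. Both worlds therefore satisfy (2) for small $\omega$. Their channels are $T$ and $I$, which proves (b).

In World II, $b$ is the unique Bayes rule because $x(1-\eta)<1/2$. A safe procedure must deploy $b$ there with probability at least $1-\alpha$. It does the same in World I, where $\operatorname{err}(b)=\omega x$ and $\mathrm{OPT}=\omega(1-x)$. The ratio tends to $1/\gamma$ as $x\uparrow1/(1+\gamma)$. This proves (a).

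**Part (c), recall only.** Use the same construction with $K=2$, $x=1$ and first row $(1/3,2/3)$ in $T$. Give histories $0,1,2$ masses $\omega^2,\omega,1-\omega-\omega^2$. All recalls tend to one as $\omega\to0$.

World I has a perfect policy, whose gain in World II is $-\omega^2/3$. A policy with error $e$ in World I differs from it with probability $e$, so its gain in World II is at most $e-\omega^2/3$. Safety forces $e\ge\omega^2/3$ with probability at least $1-\alpha$, although $\mathrm{OPT}=0$.

**Part (c), precision only.** Take $C'=\frac14I+\frac14\mathbf 1\mathbf 1^{\mathsf T}$ and
$$T=\begin{pmatrix}7/16&0&9/16\\3/4&1&-3/4\\0&0&1\end{pmatrix}.$$
The matrix $TC'$ is stochastic and invertible. Use four histories:

| Mass | $b$ | $p$ | $pT$ |
|---|---|---|---|
| $\omega$ | 1 | $(4/7,3/7,0)$ | $(4/7,3/7,0)$ |
| $\omega$ | 2 | $(0,4/7,3/7)$ | $(3/7,4/7,0)$ |
| $1/10$ | 3 | $(1,0,0)$ | $(7/16,0,9/16)$ |
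| $9/10-2\omega$ | 3 | $(0,0,1)$ | $(0,0,1)$ |

For small $\omega$, all precisions are at least $4/7$. The incumbent is the unique Bayes rule in World II, so a safe procedure keeps it with probability at least $1-\alpha$. In World I, its error exceeds $1/10$ while $\mathrm{OPT}=6\omega/7$. Let $\omega\to0$.

**Part (d).** Put $\omega=\eta/(2K)$. Use $K$ histories of mass $(1-\omega)/K$ on which $Z=b=H$. Add $d$ histories of mass $\omega/d$ on which $b=1$ and $Z=z_j\in\{1,2\}$. Every choice of $(z_j)$ satisfies (2). Let $\mathcal G$ contain the $2^d$ corresponding perfect policies, and let $C=\sigma I+(1-\sigma)\mathbf 1\mathbf 1^{\mathsf T}/K$.

Two rows of $C$ have Kullback–Leibler divergence $\sigma\log(1+K\sigma/(1-\sigma))\le2K\sigma^2$. Changing one $z_j$ therefore gives divergence at most $n\eta\sigma^2/d\le1/2$ between the sample laws. By Pinsker's inequality, their total variation distance is at most $1/2$.

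For uniformly random $(z_j)$, each added history is thus misclassified with probability at least $1/4$. In some world, the error on the added histories has mean at least $\omega/4$. This error is at most $\omega$, so it exceeds $\omega/8$ with probability at least $1/7$.

**Part (e).** Write $\Delta=\Delta(g)$, $m=\mathbb P(g\ne b)$ and $\theta=\Delta/(\Delta+m)$. On $\{g\ne b\}$, reset $Z$ to $b(H)$ with probability $\theta$, and keep the channel. This cannot lower any precision or recall. The new gain is $(1-\theta)\Delta-\theta m=0$.

On $\{g\ne b\}$, the new conditional report law has density within $\theta\kappa$ of one with respect to the old law. The one-record divergence is therefore at most $m\theta^2\kappa^2\le\kappa^2\Delta^2/m$. Pinsker's inequality gives $(P-\alpha)^2\le n\kappa^2\Delta^2/(2m)$. ∎

## Appendix D. Proof of Theorem 3

Any contract world with the observed law has the same $\pi$ and $\nu$. By (4) and linear independence, it has the same $w$. Its posterior is $wB'$ for its own confusion matrix $B'$, so $B'\in\mathcal C$. The set $\mathcal C$ is compact and convex, and the gain is linear in $B'$. This proves (a).

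For (b), take $B'\in\mathcal C$ and define $p'=wB'$ and $C'=B'^{-1}\nu$. Each row $x$ of $B'^{-1}$ sums to one and has $\ell_1$ norm at most $1/\gamma$. Hence $\|x_-\|_1\le\frac{1-\gamma}{1+\gamma}\|x_+\|_1$. For any event $A$, condition (6) gives
$$x\nu(A)\ge\|x_+\|_1\min_a\nu_a(A)-\|x_-\|_1\max_a\nu_a(A)\ge0 .$$
So $C'$ is a channel. The world $(p',C')$ reproduces the observed law because $p'C'=w\nu$. Its confusion matrix is $B'$ by (4).

For (c), the gain depends on $f$ only through $W^f$. Since $w$ is bounded, the set of these matrices is convex and compact, by weak-* compactness of the set of policies. The minimax theorem gives the identity. It also gives a $B'\in\mathcal C$ for which every maximin policy $f$ maximizes $\langle f,wB'\rangle$ almost surely.

Apply Lemma 6 with $g$ the true Bayes rule. Then $\beta=2\operatorname{err}(g)$, and the left side vanishes. Hence $\operatorname{err}(f)-\operatorname{err}(g)\le\mathbb E[1-f_g]\le640\operatorname{err}(g)/\gamma$. ∎

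## Appendix E. Proof of Proposition 5

Since $\nu=BC$ has rank $K$, the matrix $B$ is invertible and (4) holds. Let $\Pi=\operatorname{diag}(\pi)$. The joint law of the answer of $f$ and the state is $W^fB$. The columns of $W^f$ sum to $\pi$, and $W^b=\Pi$. Thus $\Delta(f)=\sum_{z,a}W^f_{za}(B_{az}-B_{aa})$, which is (8).

**Part (a).** The margins $B_{aa}-B_{az}$ are nonnegative. They cannot all vanish, because $B$ is invertible. So $\Delta(f)>0$.

For the test, put $\tilde\psi=(1,\psi)/\sqrt2$ and $A_f=\mathbb E[f(H)^{\mathsf T}\tilde\psi(Y)]$. If $A_b$ has rank $K$, then the $\nu_a$ are independent and $W^f\Pi^{-1}=A_fA_b^+$, where $A_b^+$ is the pseudoinverse. By (10), balls of radius $\sqrt{8\log(4/\alpha)/n}$ around the empirical versions cover $A_f$ and $A_b$ with probability at least $1-\alpha$.

Accept if every pair $(A_f',A_b')$ in these balls has $A'_b$ of rank $K$ and negative off-diagonal entries in $A'_f(A'_b)^+$. Coverage gives the level. When $\sigma>0$, the matrix $A_b$ has rank $K$, and continuity gives power tending to one.

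**Part (b).** Suppose $W^f_{za}>0$ with $z\ne a$. Start from the matrix with all entries $1/K$. In row $a$, lower entry $z$ slightly and spread the removed mass equally over the other entries. Only the margin $(a,z)$ is then positive, so the expression in (8) is negative.

Mix in a sufficiently small positive multiple of $I$ to obtain an invertible plurality matrix $B'$ with negative gain. Since $w$ is bounded and sums to one, these small perturbations keep $wB'$ positive. As in Appendix D, $B'^{-1}\nu$ is a channel once $\kappa$ is small enough in terms of $B'$.

**Part (c).** The matrices $W^f$ form a convex subset $\mathcal W$ of the affine space of matrices with column sums $\pi$. The expected utility of $f$ is $\langle v,W^f\rangle$ with $v=uB^{\mathsf T}$. This functional is nonconstant on the affine space exactly when $u$ depends on the answer.

Suppose $b$ maximizes no such utility. By the supporting hyperplane theorem, $\Pi$ is an interior point of $\mathcal W$ in that space. Then $(1+\theta)\Pi-\theta\pi^{\mathsf T}\pi\in\mathcal W$ for small $\theta>0$. Its off-diagonal entries are negative. Its row sums, which are the prediction frequencies, equal $\pi$.

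Conversely, suppose $f$ satisfies (a) and $b$ maximizes the utility $u$. Relabeling answer $a$ as $z$ cannot help, so $v_{aa}\ge v_{za}$. Moreover,
$$0\ge\langle v,W^f-\Pi\rangle=\sum_{z\ne a}(-W^f_{za})(v_{aa}-v_{za}).$$
Every difference $v_{aa}-v_{za}$ must vanish. Thus $v$ has identical rows, and $u$ does not depend on the answer. ∎

## References

Abraham, K., Gassiat, É. and Naulet, Z. (2023). Fundamental limits for learning hidden Markov model parameters. *IEEE Transactions on Information Theory*. arXiv:2106.12936.

Allman, E., Matias, C. and Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*.

Ando, R. and Zhang, T. (2007). Two-view feature generation model for semi-supervised learning. *ICML*.

Balsubramani, A. and Freund, Y. (2015). Optimally combining classifiers using unlabeled data. *COLT*.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics*.

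Blanchard, G., Flaska, M., Handy, G., Pozzi, S. and Scott, C. (2016). Classification with asymmetric label noise: consistency and maximal denoising. *Electronic Journal of Statistics*. arXiv:1303.1208.

Blum, A. and Mitchell, T. (1998). Combining labeled and unlabeled data with co-training. *COLT*.

Cannings, T., Fan, Y. and Samworth, R. (2020). Classification with imperfect training labels. *Biometrika*.

Chen, Y., Feng, S., Kattuman, P. and Yu, F.-Y. (2026). Data reliability scoring. *ACM EC*. arXiv:2510.17085.

Dasgupta, S., Littman, M. and McAllester, D. (2001). PAC generalization bounds for co-training. *NIPS*.

Kallus, N. and Zhou, A. (2018). Confounding-robust policy improvement. *NeurIPS*.

Kong, Y. (2020). Dominantly truthful multi-task peer prediction with a constant number of tasks. *SODA*.

Kong, Y. and Schoenebeck, G. (2018). Water from two rocks: maximizing the mutual information. *ACM EC*. arXiv:1802.08887.

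Lang, H., Sontag, D. and Vijayaraghavan, A. (2024). Theoretical analysis of weak-to-strong generalization. arXiv:2405.16043.

Lee, J., Lei, Q., Saunshi, N. and Zhuo, J. (2021). Predicting what you already know helps: provable self-supervised learning. *NeurIPS*.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika*.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*.

Singh, P. (2026). Nous: Learning and certifying memory decisions before source calibration. arXiv:2610.00094.

Steinhardt, J. and Liang, P. (2016). Unsupervised risk estimation using only conditional independence structure. *NIPS*.

Xu, Y., Cao, P., Kong, Y. and Wang, Y. (2019). L_DMI: a novel information-theoretic loss function for training deep nets robust to label noise. *NeurIPS*.
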